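# Minimax Switchback Experiments under Misspecified Carryover

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switchback experiment is planned around a guess $p$ for the order of the carryover effect. For the case where the guess is too small, Bojinov, Simchi-Levi and Zhao define a substitute estimand: the effect of $p+1$ consecutive treatments, starting from the history that actually occurred. We ask which experiment is optimal for this estimand. For $p\ge2$, no estimator is uniformly consistent under their optimal design, and every regular design has a risk constant exponential in $p$. We determine the asymptotic minimax risk over all designs, including outcome-adaptive ones, and all estimators. With $T$ periods, unrestricted carryover and outcomes of mean square at most $B^2$, it is $(2\gamma_p+o(1))B^2/T$. The constant $\gamma_p$ comes from an explicit scalar recursion, and $2\gamma_p\approx11.7p$ for large $p$. The optimal design switches with a probability that depends only on the age of the current run. The optimal estimator is unbiased, and corrects the Horvitz–Thompson estimator by a linear filter of earlier outcomes. The upper bound holds at every horizon, and the lower bound uses one prior against all designs.

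## 1. Introduction

Firms use switchback experiments when an intervention must be applied to a whole market at once. The market is moved between treatment and control over time, and the main difficulty is that earlier assignments affect later outcomes. Bojinov, Simchi-Levi and Zhao (2023), henceforth BSZ, assume that this carryover lasts $m$ periods. They find the design that minimizes the worst-case variance of the Horvitz–Thompson estimator among *regular* designs, which flip independent coins at fixed times.

The experimenter rarely knows $m$ and works with a guess $p$. For $p<m$, BSZ introduce the *$m$-misspecified lag-$p$ causal effect*, a special case of the estimands of Bojinov and Shephard (2019). It is meaningful however long the carryover lasts. BSZ note that their design loses its optimality when $p\ne m$, but they do not ask what should replace it. This paper answers that question.

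Other work on optimal switchbacks restricts the carryover or the class of designs. Hu and Wager (2022) assume geometric mixing. Guo and Liang (2026) optimize over families of Markovian switching rules. The closest design is that of Hu (2026), who lets the switching rate depend on the age of the current run. With a correctly specified order and the Horvitz–Thompson estimator, that design reduces the worst-case risk of the regular design by at least 32%. For network experiments with correctly specified exposures, Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) bound the minimax rate over all designs and estimators. The latter paper also obtains the leading constant, 4, when there is no interference.

We restrict neither the carryover nor the procedure. Bojinov and Shephard (2019) give unbiased estimation in this setting for a given design; under independent fair coins its weights are $2^{p+1}$. We know of no earlier optimal design or minimax lower bound for this estimand.

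**Applications.** A pricing change may act on a ride-hailing market within hours and also alter drivers' habits for weeks. The lag-$p$ effect measures the short-run response with no assumption on the slow one. Similar lagged effects are used in mobile health (Boruvka et al. 2018).

**Main Contributions.** First, we show that regular designs are unsuitable for this estimand, whatever the estimator (Proposition 1). Second, we construct a design and an unbiased estimator with risk at most $2\gamma_pB^2/(T-p)$ under arbitrary carryover, where $2\gamma_p\le12p+6$ (Theorem 1). For long experiments this is below the risk, about $16pB^2/T$, that BSZ obtain with a correct order and bounded outcomes. Third, we prove that no design and estimator can improve the constant $2\gamma_p$ (Theorem 2). In particular, adapting assignments to observed outcomes brings no first-order gain in the worst case.

We borrow three tools. Adding mean-zero terms to an inverse-probability estimator is the augmentation of Robins, Rotnitzky and Zhao (1994). Our recursion is a Riccati recursion of the kind used in $H^\infty$ control (Başar and Bernhard 1995). The filter comes from the matrix completion argument of Arveson (1975) and Parrott (1978), of which we reprove the case we need.

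**Roadmap.** Section 2 sets up the problem. Section 3 gives the optimal procedure and the lower bound. Section 4 treats estimation of the risk, Section 5 gives numerical examples, and Section 6 concludes. Proofs are in the E-Companion.

## 2. Notations, Assumptions, and Renewal Switchback Experiments

### 2.1. Assignment Paths and Potential Outcomes

One unit receives an assignment $W_t\in\{0,1\}$ in each period $t\in[T]=\{1,\dots,T\}$. The potential outcomes $\mathbb Y=\{Y_t(\mathbf w)\}$ are fixed, and we observe $Y_t^{\rm obs}=Y_t(\mathbf W)$.

**Assumption 1 (Non-anticipation).** $Y_t(\mathbf w)$ depends only on $\mathbf w_{1:t}$.

The carryover has *order at most $m$* if $Y_t(\mathbf w)$ depends only on the assignments in periods $t-m,\dots,t$. For $m=T$ this is no restriction.

### 2.2. Causal Effects

Fix $p\ge1$ and put $n=T-p\ge1$. For $r\in[n]$ and $z\in\{0,1\}$, define the signed outcome

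$$y_r(z)=(2z-1)\,Y_{r+p}(\mathbf w_{1:r-1},z\mathbf 1_{p+1}).$$

It is a function of $\mathbf w_{1:r-1}$, and it is observed in period $r+p$ if $W_r=\dots=W_{r+p}=z$. Set $y_r(z)=0$ for $r>n$. The misspecified lag-$p$ effect is

$$\tau=\frac1n\sum_{r=1}^n\{y_r(1)+y_r(0)\},$$

evaluated along the realized path. It is random in general. If the order is at most $p$, it is the usual fixed effect of permanent treatment.

**Assumption 2 (Bounded Mean Square).** Along every path, $\frac1{2n}\sum_{r=1}^n\{y_r(1)^2+y_r(0)^2\}\le B^2$.

This is weaker than the bound $|Y_t(\mathbf w)|\le B$ of BSZ. Second-moment classes are also used by Kandiros et al. (2026) and Hu (2026). Let $\mathcal Y(B,m)$ be the set of schedules $\mathbb Y$ of order at most $m$ that satisfy Assumptions 1 and 2.

### 2.3. Designs

A *design* draws each $W_t$ with a probability that may depend on earlier assignments, earlier observed outcomes and an independent random seed.

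A *regular* design flips independent, possibly biased, coins at fixed randomization points, one of which is period 1. It holds the assignment constant between these points.

A *run* is a maximal stretch of equal assignments, and its *age* is its length so far.

**Definition 1 (Renewal Switchback Experiments).** The renewal design with hazards $h_1,h_2,\ldots\in(0,1)$ draws $W_1$ by a fair coin. When the current run has age $j$, it switches in the next period with probability $h_j$.

### 2.4. Estimation

An estimator is any measurable function of the assignments, the observed outcomes and the seed. Let $\pi_t$ be the conditional probability, given the past, of the assignment realized in period $t$. The sequential Horvitz–Thompson estimator of Bojinov and Shephard (2019) is

$$\widehat\tau^{\rm HT}=\frac1n\sum_{r=1}^n y_r(W_r)\frac{\mathbb 1\{W_r=\dots=W_{r+p}\}}{\pi_r\cdots\pi_{r+p}}.$$

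### 2.5. Evaluation of Experiments

We study the minimax risk

$$R^*(T,p,m)=\inf_{\text{design},\,\widehat\tau}\ \sup_{\mathbb Y\in\mathcal Y(B,m)}\mathbb E(\widehat\tau-\tau)^2 .$$

Regular designs perform badly even when the guess is wrong by one period.

**Proposition 1 (Regular Designs).** Fix any regular design and any estimator, and let $R$ be their maximum risk over $\mathcal Y(B,p+1)$.

1. If $N$ periods of $[n]$ are not randomization points, then $R\ge B^2N^2/n^2$.
2. If $n\ge(p+1)2^p$, then $R\ge2^pB^2/n$.

The proof is in Section EC.1. The optimal design of BSZ has $N/n\to1-1/p$, so its worst-case risk does not vanish for $p\ge2$. This does not conflict with their conditional unbiasedness formulas, in which the contrast extends back to the preceding randomization point.

## 3. Design of Switchback Experiments under Minimax Rule

We first define the constant. For $\gamma>0$ and $K,\kappa\ge0$, write $u=\sqrt{1+K}$, $v=\sqrt{1+\kappa}$, $g=\gamma-\kappa$, and

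$$Q(K)=K+\frac{(1+uv)^2}{g},\qquad \phi_\gamma(K,\kappa)=\frac{\gamma\,Q(K)}{\gamma-Q(K)}. \tag{1}$$

Set $\phi_\gamma=\infty$ if $K=\infty$, $g\le0$ or $Q(K)\ge\gamma$. Let $\Psi_\gamma(\kappa)$ be the result of applying $\phi_\gamma(\cdot,\kappa)$ to $0$ a total of $p$ times. Define

$$\gamma_p=\min\{\gamma>0:\ \Psi_\gamma(\kappa)\le\kappa\text{ for some }\kappa\ge0\}. \tag{2}$$

To interpret this, charge the adversary $\gamma$ per unit of squared outcome. Outcomes that have been fixed but not yet observed create future variance. The recursion computes that variance, net of the charge, by working backward from the time when a run yields its first usable outcome. The condition in (2) says that the allowance $\kappa$ for a new run is sufficient.

**Lemma 1 (The Constant).**

1. The minimum in (2) is attained. Every minimizing pair $(\gamma,\kappa)$ has $\Psi_\gamma(\kappa)=\kappa$ and $\Psi_\gamma'(\kappa)=1$.
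2. $\gamma_1\le7$ and $\gamma_p\le6p+3$.
3. As $p\to\infty$,
$$\frac p{\gamma_p}\to\sup_{v\ge1}\int_0^{v^2-1}\frac{dK}{(1+v\sqrt{1+K})^2+K^2}.$$

The proof is in Section EC.2. Now fix a minimizing pair $(\gamma,\kappa)$. Put $K_j=0$ for $j>p$ and $K_j=\phi_\gamma(K_{j+1},\kappa)$ for $j\le p$, so that $K_1=\kappa$. With $u_j=\sqrt{1+K_j}$, our design is the renewal design with hazards

$$h_j=\frac{v\,(1+u_{j+1}v)}{v+(\gamma+1)u_{j+1}}. \tag{3}$$

They lie in $(0,1)$ because $g>0$. They increase up to age $p$, are constant afterwards, and depend on neither $T$ nor $B$. Let

$$S_0=1,\qquad S_j=\prod_{1\le i<j}(1-h_i),\qquad q_j=\frac{h_j}{1-h_j}+\frac{1+u_{j+1}v}{g}.$$

**Lemma 2 (The Filter).** There are numbers $F_{ji}$, for $1\le j<T$ and $0\le i\le j$, with the following two properties. First, $F_{ji}=1$ whenever $i\ge j-p$. Second, for all $J<T$ and all real $a_0,\dots,a_J$, the numbers $x_j=S_j^{-1}\sum_{i=0}^jF_{ji}S_ia_i$ satisfy

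$$\sum_{j=1}^JS_jq_jx_j^2\le\kappa a_0^2+\gamma\sum_{j=1}^JS_ja_j^2. \tag{4}$$

The proof, in Section EC.3, is constructive.

For a run that starts in period $s$, put $a_0=y_s(W_s)/\pi_s$ and $a_i=y_{s+i}(W_s)$ for $i\ge1$. For $t\ge2$, let $j=j(t)$ be the age of the current run after period $t-1$, and use the $a_i$ of that run. Our estimator is

$$\widehat\tau^*=\widehat\tau^{\rm HT}-\frac1n\sum_{t=2}^T\frac{\mathbb 1\{W_t\ne W_{t-1}\}-h_j}{(1-h_j)\,S_j}\sum_{0\le i<j-p}F_{ji}S_ia_i. \tag{5}$$

Every $a_i$ in the inner sum has been observed by period $t-1$.

**Theorem 1 (Risk of the Renewal Design).** Under Assumption 1 and the design (3), $\mathbb E(\widehat\tau^*-\tau)=0$ and

$$\mathbb E(\widehat\tau^*-\tau)^2\le\frac{\gamma_p}{n^2}\,\mathbb E\sum_{r=1}^n\{y_r(1)^2+y_r(0)^2\}. \tag{6}$$

Hence $R^*(T,p,m)\le2\gamma_pB^2/(T-p)$ for every $T>p$ and every $m$.

**Theorem 2 (Optimality).** Fix $p$ and $B$. Let $T\to\infty$ with $m/\log T\to\infty$, for instance $m=T$. Then

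$$T\,R^*(T,p,m)\to2\gamma_pB^2.$$

The proofs are in Sections EC.4 and EC.5. Theorem 2 shows that a loose upper bound on the carryover order, such as $\log^2T$, has no first-order value.

The design is also competitive when the guess is correct. For $m=p$, $|Y_t|\le B$ and an integer $T/p\ge4$, the optimal regular design with the Horvitz–Thompson estimator has worst-case risk $16p(T-2p)B^2/(T-p)^2$ (BSZ, proof of Theorem 2). Lemma 1 gives $2\gamma_p\le15p$, so our bound is smaller whenever $T>17p$.

## 4. Inference

The right side of (6) can be estimated without knowing $B$. Let

$$\widehat\sigma^2=\frac{\gamma_p}{n^2}\sum_{r=1}^n(Y^{\rm obs}_{r+p})^2\,\frac{\mathbb 1\{W_r=\dots=W_{r+p}\}}{\pi_r\cdots\pi_{r+p}}.$$

**Corollary 1.** Under the conditions of Theorem 1, $\mathbb E\widehat\sigma^2\ge\mathbb E(\widehat\tau^*-\tau)^2$.

Indeed, the $r$th summand has conditional mean $y_r(1)^2+y_r(0)^2$ given $\mathbf W_{1:r-1}$. If $B$ is known, Chebyshev's inequality shows that $\widehat\tau^*\pm B\sqrt{2\gamma_p/(n\alpha)}$ covers $\tau$ with probability at least $1-\alpha$.

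## 5. Numerical Examples

The values in this section are rounded numerical evaluations. No proof relies on them.

| $p$ | 1 | 2 | 3 | large |
|---|---|---|---|---|
| $2\gamma_p$ (arbitrary carryover) | 13.6 | 25.4 | 37.2 | $11.7p$ |
| Constant of BSZ (correct order) | 16 | 32 | 48 | $16p$ |

For large $p$, the hazard rises from about $0.9/p$ to a little above $1/p$.

**Example 1 ($p=1$).** Here $\gamma\approx6.82$ and $\kappa\approx1.86$, and the design is a Markov chain with switching probability $h\approx0.48$. One valid filter is $F_{ji}=(-\rho)^{j-1-i}$ for $i<j$, where $\rho=\kappa/\gamma\approx0.27$.

To check (4), put $e_j=x_j-a_j$, so that $e_1=a_0$ and $e_{j+1}=(a_j-\rho e_j)/(1-h)$. All $q_j$ equal $q=\gamma\kappa/(\gamma+\kappa)$, and

$$\kappa e_j^2+\gamma a_j^2-qx_j^2=(\gamma-q)(a_j-\rho e_j)^2\ge(1-h)\kappa e_{j+1}^2 .$$

The inequality uses $q+\kappa/(1-h)<\gamma$, which is Lemma EC.1 for $p=1$. Multiplying by $S_j$ and summing gives (4).

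## 6. Practical Implications, Limitations, and Concluding Remarks

An experimenter who doubts the carryover order can choose $p$ as the response time of interest and use (3) and (5). The main change from a regular design is that a switch is possible in every period, with probability of order $1/p$.

Our results have three limitations.

- The lower bound is asymptotic and concerns the mean-square class with long carryover. We do not determine the constant for uniformly bounded outcomes or for fixed $m$. When $m=p$ is known, the continuous-time design of Hu (2026) already has a constant of at most $10.9p$.
- The estimand is the effect of $p+1$ periods of treatment. It need not equal the effect of permanent deployment.
- We prove no central limit theorem. Assumption 2 allows one period to dominate the sum, so normal intervals would need further conditions.

---

# E-Companion

## EC.1. Proof of Proposition 1

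For part 1, set $y_r(z)=\pm B\,\mathbb 1\{z\ne w_{r-1}\}$ at each $r\in[n]$ that is not a randomization point, with one common sign. Set all other outcomes to zero. Both schedules lie in $\mathcal Y(B,p+1)$. Under both, every observed outcome is zero, while $\tau=\pm BN/n$. So one of the two risks is at least $B^2N^2/n^2$.

For part 2, take $2^p$ disjoint windows of length $p+1$ in $[n]$, and select one signed outcome for each window.

- If the window contains a period $r$ that is not a randomization point, select $y_r(1-w_{r-1})$.
- Otherwise its assignments are independent, so one of the two constant patterns $z\mathbf 1_{p+1}$ has probability at most $2^{-p-1}$. Select $y_r(z)$, where $r$ is the first period of the window.

Give the selected outcomes the common value $\pm B(2n/2^p)^{1/2}$, and set all others to zero. Both schedules lie in $\mathcal Y(B,p+1)$. Their estimands have opposite signs and $\tau^2=2^{p+1}B^2/n$. With probability at least $1/2$ no selected outcome is observed, so the average of the two risks is at least $2^pB^2/n$. ∎

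## EC.2. Properties of the Recursion

As a map into $[0,\infty]$, $\phi_\gamma(K,\kappa)$ is continuous. It is nondecreasing in $K$ and $\kappa$, nonincreasing in $\gamma$, and at least $K+4/\gamma$. Call $(\gamma,\kappa)$ *feasible* if $\Psi_\gamma(\kappa)\le\kappa$.

### EC.2.1. Proof of Lemma 1, Parts 1 and 2

For $p=1$, the pair $(7,1.89)$ is feasible by direct evaluation.

For general $p$, take $\kappa=3$ and $\gamma=6p+3$. Since $(1+2u)^2\le9+6K$, we have $Q(K)\le\{(\gamma+3)K+9\}/(\gamma-3)$. If $K+3<6p$, this bound is below $\gamma$, and substitution in (1) gives

$$\frac1{\phi_\gamma(K,3)+3}\ge\frac{\gamma^2}{(\gamma^2-9)(K+3)}-\frac1{\gamma-3}\ge\frac1{K+3}-\frac1{6p}.$$

Starting from $1/3$, the quantity $1/(K+3)$ therefore exceeds $1/(6p)$ before each of the $p$ steps, and ends at or above $1/6$. So the pair is feasible, which proves part 2.

Feasible pairs satisfy $4/\gamma\le\kappa<\gamma$. Those with $\gamma\le6p+3$ thus form a nonempty compact set, and the minimum is attained. At $\gamma=\gamma_p$ we have $\Psi_\gamma(\kappa')\ge\kappa'$ for every $\kappa'$, since otherwise $\gamma$ could be lowered. A feasible $\kappa$ is therefore an interior minimizer of $\Psi_\gamma(\kappa')-\kappa'$, with value zero. As $\Psi_\gamma$ is smooth where it is finite, part 1 follows. ∎

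### EC.2.2. A Bound for Older Runs

The recursion (1) accounts only for the first $p$ ages of a run. The next lemma will show that later ages add no constraint. Fix a minimizing pair, and write $k_i=K_{p+1-i}$, so that $0=k_0<\dots<k_p=\kappa$. With $u=\sqrt{1+K}$, let

$$\bar Q(K)=Q(K)+\frac{v(u-1)^2}{g}=K+\frac{(1+v)(1+v+vK)}g .$$

**Lemma EC.1.** Put $\Lambda_0=0$ and $\Lambda_{i+1}=\gamma\bar Q(\Lambda_i)/\{\gamma-\bar Q(\Lambda_i)\}$. Then $\bar Q(\Lambda_i)<\gamma$ for $0\le i\le p$. Moreover, $v<5/2$ and $\gamma\ge2v^2$.

*Proof.* The inequality $\bar Q(\Lambda)<\gamma$ is equivalent to

$$(\gamma-\kappa)(\gamma-\Lambda)>(1+v)(1+v+v\Lambda). \tag{EC.1}$$

**The case $p=1$.** Put $s=v-1>0$ and $\gamma=(s+2)\mu$. The equation $\Psi_\gamma(\kappa)=\kappa$ becomes $\mu^2-(s+1/s)\mu-1=0$, so $\mu\ge1+\sqrt2$. The first-order condition for minimizing $(s+2)\mu$ is

$$(s+2)(s^{-2}-1)=\mu+1/\mu .$$

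It gives $s<1$, then $s^{-2}-1>2/3$, and hence $s<0.8$. Therefore $\gamma>2.4(s+2)\ge2(s+1)^2=2v^2$.

Here $\bar Q(0)=Q(0)<\gamma$ and $\Lambda_1=\kappa$. At $\Lambda=\kappa$, (EC.1) reduces to $\mu(s^{-2}-1)>1$, which holds.

From now on let $p\ge2$.

**Step 1: $\gamma>11$.** Otherwise, by monotonicity, $(11,\kappa)$ is feasible for $p=2$. Evaluate (1) at this pair, and write $x=v^2\in[1,12)$, so that $g=12-x$. Since $(1+uv)^2\ge(1+v)^2+xK$, the second value of $Q$ is at least $Q(0)(2+x/g)$. Feasibility requires it to be at most $11\kappa/(11+\kappa)$. Rearranging,

$$(24-x)(10+x)\le11(12-x)^2\,\frac{v-1}{v+1}\le x(12-x)^2,$$

where the last step uses $v^3+v^2-11v+11>0$ for $v\ge1$. On $[1,1.5]$, the left side is at least 253 and the right side at most 182. On $[1.5,12]$, the left side exceeds 258 and the right side is at most 256. This is a contradiction.

**Step 2: consequences of $\Psi_\gamma'(\kappa)=1$.** Define

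$$f(K)=\alpha K+\beta K^2,\qquad\alpha=\frac1{v(v+1)},\qquad\beta=\frac{\alpha(v+1/2)}{v(v^2+3)}.$$

Let $0\le K\le\kappa$ and $\Delta=Q(K)-K$. Then

$$\partial_KQ=1+\frac{\Delta v}{u(1+uv)},\qquad\partial_\kappa Q=\frac{\Delta u}{v(1+uv)}+\frac\Delta g.$$

Expanding gives

$$f(K)\,\partial_KQ+\partial_\kappa Q-f(Q)=\frac{\Delta K}{u(1+uv)}\Big[\alpha\Big(v+\frac u{u+1}\Big)-\beta\{2u+v(u^2+1)\}\Big]+\frac\Delta g\big[1-\beta(1+uv)^2\big].$$

Both brackets are nonnegative, because $1\le u\le v$ and $(1+v^2)^2\le v^2(v^2+3)$.

Let $\dot k_i$ be the derivative of $k_i$ in $\kappa$ at fixed $\gamma$. We have $\partial\phi/\partial Q=(\phi/Q)^2$ and $\phi/Q=1+\phi/\gamma$. So $\dot k_i\ge f(k_i)$ implies

$$\dot k_{i+1}\ge\alpha k_{i+1}(1+k_{i+1}/\gamma)+\beta k_{i+1}^2\ge f(k_{i+1}).$$

The induction starts from $\dot k_0=f(0)=0$. At its end, $k_p=\kappa$ and $\dot k_p=1$. Since $\alpha\kappa=(v-1)/v$, we obtain

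$$0<\frac\kappa\gamma\le\frac1{v-1}-\omega(v),\qquad\omega(v)=\frac{(v^2-1)(v+1/2)}{v(v^2+3)}.$$

For $v\ge2.5$ we have $v^3+1.5v^2-9v-1.5>0$, that is, $\omega(v)>2/3$. This contradicts the display, so $v<2.5$.

For $v\ge2.2$ we have $2v^3+2.5v^2-14v-2.5>0$, that is, $\omega(v)>3/5$. In that case $\kappa/\gamma<5/6-3/5<1/4$, and so $\gamma>15$.

Thus one of the following holds, and each gives $\gamma\ge2v^2$:

$$\text{(a) } v\le2.2,\ \gamma>11;\qquad\text{(b) } v<2.5,\ \gamma>15.$$

**Step 3: comparison of the recursions.** Let $\psi(K)=K/(1-K/23)$, and take $K=k_i$ with $i<p$. Then $Q(K)\le\kappa<23$. Since $(1+uv)^2\ge4uv$ and $23(u-1)\le4u(u+1)$, we have $v(u-1)^2\le K(1+uv)^2/23$. Hence

$$\bar Q(\psi(K))-\psi(K)\le\frac{(1+uv)^2+v(u-1)^2}{g(1-K/23)}\le\frac{Q(K)-K}{(1-K/23)^2}\le\psi(Q(K))-\psi(K).$$

The maps $\psi$ and $Q\mapsto\gamma Q/(\gamma-Q)$ both subtract a constant from the reciprocal, so they commute. Also $\psi(Q(k_i))<\gamma$, because $k_{i+1}<23$. By induction, $\bar Q(\Lambda_i)<\gamma$ for $i<p$, and $\Lambda_i\le\psi(k_i)$ for $i\le p$.

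It remains to check (EC.1) at $\Lambda_p\le\psi(\kappa)$.

- In case (a), $\kappa\le3.84$ and $\Lambda_p<4.61$. The left side exceeds 45 and the right side is below 43.
- In case (b), $\kappa<5.25$ and $\Lambda_p<6.81$. The left side exceeds 79 and the right side is below 72. ∎

### EC.2.3. Proof of Lemma 1, Part 3

Let $J_v(K)=\int_0^K\{(1+v\sqrt{1+k})^2+k^2\}^{-1}dk$. As $\gamma\to\infty$, (1) gives

$$J_v(\phi_\gamma(K,\kappa))-J_v(K)=\gamma^{-1}+O(\gamma^{-2}),$$

uniformly for bounded $v$ and $0\le K\le\kappa$.

At a minimizing pair, $v<5/2$ and $4p/\gamma_p\le\kappa$, so $\gamma_p\to\infty$. Summing over the $p$ steps gives $p/\gamma_p=(1+o(1))J_v(v^2-1)$. Conversely, for fixed $v>1$ and $0<c<J_v(v^2-1)$, the same expansion shows that $(p/c,\,v^2-1)$ is feasible for large $p$. ∎

## EC.3. Proof of Lemma 2

Put $d_0=\kappa^{-1/2}$ and $d_i=(S_i/\gamma)^{1/2}$ for $i\ge1$. Consider the matrix

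$$N_{ji}=(q_j/S_j)^{1/2}F_{ji}\,d_i,\qquad 1\le j<T,\quad 0\le i<T,$$

with $N_{ji}=0$ for $i>j$. Inequality (4) follows from $\|N\|\le1$. The entries with $i\ge j-p$ are prescribed and the others are free. Call the submatrix with rows $j\le k+p$ and columns $i\ge k$ the *$k$th corner*. All its entries are prescribed.

**Every corner has norm at most one.** We may ignore the cutoff at $T$, which only removes rows and columns. Write $u=u_{j+1}$. From (3), $h_j/(1-h_j)=v(1+uv)/(ug)$. Hence, for $\Lambda\ge0$,

$$q_j+\frac\Lambda{1-h_j}=Q(\Lambda)+\frac{v(\sqrt{1+\Lambda}-u)^2}{ug}. \tag{EC.2}$$

Within the $k$th corner, $x_j=e_j+a_j$ and $e_{j+1}=x_j/(1-h_j)$. The initial condition is $e_1=a_0$ if $k=0$, and $e_k=0$ if $k\ge1$. Suppose that the left side of (EC.2) is at most some $Q'<\gamma$. Maximizing $Q'x^2-\gamma(x-e_j)^2$ over $x$ gives

$$S_j(q_jx_j^2-\gamma a_j^2)+\Lambda S_{j+1}e_{j+1}^2\le\frac{\gamma Q'}{\gamma-Q'}\,S_je_j^2. \tag{EC.3}$$

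For $k=0$, take $\Lambda=K_{j+1}$ and $Q'=Q(K_{j+1})$. Summing (EC.3) over $j\le p$ gives

$$\sum_{j=1}^pS_j(q_jx_j^2-\gamma a_j^2)\le\kappa a_0^2.$$

For $k\ge1$ and $k\le j\le k+p$, take $\Lambda=\Lambda_{k+p-j}$. The sequence $\Lambda_i$ is increasing and $\Lambda_i\ge k_i$, so $\Lambda\ge K_{j+1}$. Thus $1\le u\le\sqrt{1+\Lambda}$, and (EC.2) is at most $Q'=\bar Q(\Lambda)$. This is below $\gamma$ by Lemma EC.1. Summing (EC.3) gives

$$\sum_{j=k}^{k+p}S_j(q_jx_j^2-\gamma a_j^2)\le0.$$

These two inequalities are the required norm bounds.

**Completion.** We fill the columns from right to left, starting with the empty matrix. Suppose the columns $i>k$ form a matrix $C$ with $\|C\|\le1$. Let $C_1$ consist of its rows $j\le k+p$, and let $f$ be the prescribed part of column $k$.

The corner bound says that $ff^\top\preceq I-C_1C_1^\top$. So $f=(I-C_1C_1^\top)\zeta$ for some $\zeta$. Then $(\zeta^\top f)^2\le\zeta^\top f$, and so $\zeta^\top f\le1$.

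Extend $\zeta$ by zeros to $\tilde\zeta$, put $G=I-CC^\top\succeq0$, and take $G\tilde\zeta$ as column $k$. Its prescribed part is $f$. Since $\tilde\zeta^\top G\tilde\zeta\le1$, the Cauchy–Schwarz inequality gives $(G\tilde\zeta)(G\tilde\zeta)^\top\preceq G$. Hence the enlarged matrix has norm at most one. ∎

## EC.4. Proof of Theorem 1

For each $(r,z)$, start with $y_r(z)$ and multiply it successively by $\mathbb 1\{W_t=z\}/\pi_t$ for $t=r,\dots,r+p$. This gives a martingale that ends at the corresponding Horvitz–Thompson term. Summing these martingales and adding the correction in (5), we get

$$n(\widehat\tau^*-\tau)=\sum_{t=1}^TD_t,\qquad D_1=(2W_1-1)\{y_1(1)-y_1(0)\}.$$

For $t\ge2$, let the current run have start $s$ and age $j=t-s$. Put $I_t=\mathbb 1\{W_t\ne W_{t-1}\}$ and $b_j=y_t(1-W_s)$. Then

$$D_t=(I_t-h_j)\Big(\frac{b_j}{h_j}-\frac{x_j}{1-h_j}\Big),$$

with $x_j$ as in Lemma 2. To see this, note that the unfinished martingales of the current arm have total value $S_j^{-1}\sum_{i=(j-p)^+}^jS_ia_i$, and (5) supplies the remaining terms of $x_j$. The only nonzero unfinished martingale of the other arm has value $b_j$. The $D_t$ are martingale differences, which proves unbiasedness.

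Let $\xi_t=y_t(W_t)/\pi_t$ if a run starts at $t$, and $\xi_t=0$ otherwise. By (3), $\gamma+1-v^2/h_j=g/(1+u_{j+1}v)$. Therefore

$$\mathbb E[D_t^2+\kappa\xi_t^2\mid\mathbf W_{1:t-1}]-\gamma b_j^2=\frac{h_jx_j^2}{1-h_j}-2x_jb_j-\frac{g\,b_j^2}{1+u_{j+1}v}\le q_jx_j^2.$$

Now condition on $\mathbf W_{1:s}$, where a run starts at $s$. There is only one way for this run to continue, so the values $a_0=\xi_s,a_1,a_2,\dots$ along its continuation are fixed. It reaches age $j$ with probability $S_j$. Thus the expected sum of

$$D_t^2+\kappa\xi_t^2-\gamma\{y_t(1)^2+y_t(0)^2\}$$

over the periods $t$ for which $t-1$ belongs to this run is at most $\sum_{j=1}^{T-s}S_j(q_jx_j^2-\gamma a_j^2)$. By (4), this is at most $\kappa\xi_s^2$.

Sum over $s$ and take expectations. The terms $\kappa\xi_t^2$ with $t\ge2$ cancel, leaving

$$\mathbb E\sum_{t\ge2}D_t^2\le\kappa\,\mathbb E\xi_1^2+\gamma\,\mathbb E\sum_{t\ge2}\{y_t(1)^2+y_t(0)^2\}.$$

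Finally, $\mathbb E[D_1^2+\kappa\xi_1^2]\le2v^2\{y_1(1)^2+y_1(0)^2\}$, and $2v^2\le\gamma$ by Lemma EC.1. This proves (6). ∎

## EC.5. Proof of Theorem 2

By Theorem 1, only the lower bound remains. In this section, fix any $\gamma\in(0,\gamma_p)$. We construct a finite tree of outcomes that satisfies one inequality along every assignment path. We then repeat the tree to form a prior.

### EC.5.1. A Finite Tree

Define $K_j^d$ for $1\le j\le p+1$ and $d\ge0$ by

$$K_j^0=0,\qquad K_{p+1}^d=0,\qquad K_j^{d+1}=\phi_\gamma(K_{j+1}^d,K_1^d)\quad(j\le p).$$

These numbers are nondecreasing in $d$ and nonincreasing in $j$. If $2(1+K_1^d)<\gamma$, then all $K_j^{d+1}$ are finite, because $u\le v$ and $g>1+v^2$ give $Q<2v^2<\gamma$.

If that inequality held for every $d$, the limits as $d\to\infty$ would satisfy $\Psi_\gamma(K_1^\infty)=K_1^\infty$. This contradicts $\gamma<\gamma_p$. So there is a first $d^*$ with

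$$\gamma\le2(1+K_1^{d^*})<\infty. \tag{EC.4}$$

The nodes of the tree are assignment strings. The edge from a node $\nu$ to its child $\nu z$ carries a number $\alpha(\nu,z)$. Each node other than the root carries a triple $(j,d,e)$, where $j$ is the age of its last run. It is a leaf if $j=p+1$ or $d=0$.

At the root, $\alpha(\emptyset,z)=2z-1$, and the child $z$ carries $(1,d^*,2(2z-1))$. At any other internal node $(j,d,e)$, put

$$u=(1+K_{j+1}^{d-1})^{1/2},\qquad v=(1+K_1^{d-1})^{1/2},\qquad g=\gamma+1-v^2,$$

$$a=K_j^d\,e/\gamma,\qquad x=e+a,\qquad b=-(1+uv)x/g,\qquad\lambda=ux-vb.$$

The edge that continues the run carries $a$ and leads to $(j+1,d-1,\lambda/u)$. The edge that switches carries $b$ and leads to $(1,d-1,-\lambda/v)$.

For a non-root node $\nu$, let $M(\nu)$ and $E(\nu)$ be the sums of $\alpha$ and of $\alpha^2$ over *both* edges leaving each strict ancestor of $\nu$. Put

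$$c(\nu)=(1+K_j^d)e-M(\nu).$$

Let $P(\nu)$ be the sum of $\alpha(\nu',z)\,c(\nu'z)$ over the same edges, and put $\Gamma=P-Mc$.

**Lemma EC.2.** The function $c$ is unchanged along every edge that continues a run. At every leaf, $E\ge2$ and

$$2\Gamma-c^2\ge\gamma E. \tag{EC.5}$$

*Proof.* At a non-root internal node, let $Q=u^2-1+(1+uv)^2/g$. By (1), $Qx=K_j^de=\gamma a$. Together with the definition of $b$, this gives

$$\gamma a=u\lambda-(x+b),\qquad\gamma b=-v\lambda-(x+b). \tag{EC.6}$$

So the continuing child has $c=u\lambda-M-a-b=\gamma a+e-M$, which equals the parent's value. The switching child has $c=\gamma b+e-M$.

Now consider

$$\Pi=2P+M^2-(1+K_j^d)e^2-\gamma E.$$

At either child, the third term is $-\lambda^2$. Using the two values of $c$, the change in $\Pi$ from the parent to either child is

$$\gamma(a^2+b^2)+2e(a+b)+(a+b)^2+(1+K_j^d)e^2-\lambda^2=\gamma(ax+b^2)+(x+b)^2-\lambda^2.$$

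Multiplying the equations in (EC.6) by $x$ and $b$ and adding shows that this is zero.

At either child of the root, $M=0$, $E=2$ and $P=4(1+K_1^{d^*})$. So $\Pi=4(1+K_1^{d^*})-2\gamma\ge0$ by (EC.4). At a leaf, $K_j^d=0$ and $e=M+c$, so $\Pi=2\Gamma-c^2-\gamma E$. ∎

### EC.5.2. The Prior

Fix $\delta\in(0,1)$, and put

$$H=d^*+1+p,\qquad A^2=HB^2,\qquad\ell=\min(m,\lfloor\sqrt n\rfloor).$$

Divide $[n]$ into $\lfloor n/\ell\rfloor$ segments of length $\ell$, and each segment into $\lfloor\ell/H\rfloor$ batches of length $H$, ignoring remainders. The assignments in batch $k$ determine a path from the root to a leaf. Write $M_k,E_k,c_k,\Gamma_k$ for the values at that leaf.

Call a batch *active* if the sum of $A^2E_k$ over the earlier batches of its segment is below $2(1-\delta)\ell B^2$. The $E_k$ are at least 2 and bounded. So for large $n$, on every path and in every segment,

$$2(1-\delta)\ell B^2\le\sum_{k\text{ active}}A^2E_k\le2(1-\delta)\ell B^2+O(1). \tag{EC.7}$$

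Draw $\theta$ from the normal distribution with mean zero and variance $n^{-1/2}$. Independently, draw standard normal variables $Z_k$. Suppose that period $r$ lies in an active batch $k$, and that the earlier assignments of the batch form an internal node $\nu$. Then set

$$y_r(z)=A\,\alpha(\nu,z)\{Z_k+\theta\,c(\nu z)\}.$$

Set all other potential outcomes to zero. The tree has depth at most $d^*+1$, so period $r+p$ lies in the same batch. The schedule is non-anticipating. Each outcome depends only on assignments in its own segment, so the order is at most $m$.

### EC.5.3. The Bayes Risk

Fix any design. The outcome $y_r(z)$ is observed only if $z$ is held from period $r$ through $r+p$. In that case the path goes from $\nu z$ to its leaf without switching, and reaches the leaf by period $r+p$. By Lemma EC.2, $c(\nu z)=c_k$. So every observed outcome of batch $k$ is a known multiple of

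$$X_k=Z_k+\theta c_k,$$

and no outcome involving $Z_k$ is observed before the leaf is reached.

Reveal $X_k$ to the experimenter when the leaf of an active batch is reached. This can only lower the Bayes risk. Given $\theta$ and everything observed before that moment, $X_k$ is normal with mean $\theta c_k$ and variance one. The assignment probabilities depend only on observed quantities, so they cancel from the posterior of $\theta$. That posterior is therefore normal with precision $\sqrt n+\sum c_k^2$. Here and below, sums are over active batches.

The estimand satisfies

$$n\tau=A\sum(M_kX_k+\theta\Gamma_k),$$

and only $\theta$ on the right is unknown. Using $x^2/y\ge2x-y$ for $y>0$, then (EC.5) and (EC.7), every estimator satisfies

$$\begin{aligned}n^2\,\mathbb E(\widehat\tau-\tau)^2&\ge A^2\,\mathbb E\frac{(\sum\Gamma_k)^2}{\sqrt n+\sum c_k^2}\\&\ge A^2\,\mathbb E\sum(2\Gamma_k-c_k^2)-A^2\sqrt n\\&\ge2\gamma(1-\delta)B^2(n-\ell)-A^2\sqrt n .\end{aligned} \tag{EC.8}$$

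### EC.5.4. Enforcing Assumption 2

Modify the schedule as follows. Within each segment, set $y_r(0)=y_r(1)=0$ from the first $r$ at which the running sum of $y_r(0)^2+y_r(1)^2$ would exceed $2\ell B^2$. Given $(\theta,Z)$, this rule depends only on assignments in the segment before period $r$. So the modified schedule belongs to $\mathcal Y(B,m)$.

Couple the two experiments by using the same random numbers in the design. They coincide outside the event $\mathcal B$ that the original experiment exceeds the limit in some segment.

In one segment, the square root of the realized sum of squares is at most

$$\Big(\sum A^2E_kZ_k^2\Big)^{1/2}+|\theta|\max_\nu|c(\nu)|\,\Big(\sum A^2E_k\Big)^{1/2}.$$

Each weight $A^2E_k$ is bounded and is determined before any information on $Z_k$ arrives. The Chernoff bound, applied conditionally batch by batch, gives

$$\Pr\Big\{\sum A^2E_k(Z_k^2-1)>\delta\ell B^2\Big\}\le e^{-c'\ell}$$

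for some $c'>0$ that does not depend on $n$ or the design. Also $\Pr(|\theta|>\varepsilon)\le2e^{-\varepsilon^2\sqrt n/2}$. By (EC.7), if $\varepsilon$ is a small enough constant and $n$ is large, the limit is respected unless one of these events occurs. Since $\ell/\log n\to\infty$, a union bound over segments gives $\Pr(\mathcal B)=o(n^{-2})$, uniformly over designs.

On $\mathcal Y(B,m)$ we have $|\tau|\le2B$, so we may assume that $|\widehat\tau|\le2B$. Under the original prior, $|\tau|$ is at most a constant times $|\theta|+n^{-1}\sum|Z_k|$, so $\mathbb E(\widehat\tau-\tau)^4=O(1)$. By the Cauchy–Schwarz inequality, $\mathcal B$ contributes $o(1/n)$ to the Bayes risk. Therefore (EC.8) gives

$$R^*(T,p,m)\ge\frac{2\gamma(1-\delta)B^2-o(1)}{n}.$$

Letting $\delta\downarrow0$ and $\gamma\uparrow\gamma_p$ completes the proof. ∎
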